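\documentclass[11pt,a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}

\def\eps{\varepsilon}
\def\bs{\boldsymbol}
\def\hat{\widehat}
\def\tilde{\widetilde}
\def\Ex{\mathop{\mathrm{I\!E}}\nolimits}
\def\Pr{\mathop{\mathrm{I\!P}}\nolimits}

\newcommand{\R}{\mathbb{R}}
\newcommand{\beps}{\bs{\eps}}
\newcommand{\Y}{\bs{Y}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\Risk}{Risk}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\begin{center}
\textbf{\Large Exactly Fair League Tables after Regression Adjustment}

\bigskip
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
Hospitals, schools and similar units are often ranked by their residuals in a linear model. Even if the true performances are exchangeable, the resulting league table is in general not uniformly distributed, and a unit's chances depend on its covariables. We ask whether this can be repaired exactly, without knowing the error distribution and without losing consistency. The answer is yes. For every $p$-dimensional linear model and every design with $n$ units we construct a randomised ranking which is unaffected by the regression function. For every exchangeable error vector it is exactly uniformly distributed on all $n!$ permutations, and the expected fraction of wrongly ordered pairs is at most $C p\, n^{-1/12} \log n$ with a universal constant $C$. No conditions on leverages, moments or densities are needed. A much simpler method makes each single rank exactly uniform, and for Gaussian errors it is consistent in the largest possible range $p = o(n)$.
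\end{abstract}

%=====================
\section{Introduction}
%=====================

The purpose of adjusting a league table for covariables is to compare units fairly although they work under different conditions. Let unit $i$ have fixed covariables $X_i$ and raw performance
\[
	Y_i \ = \ f_o(X_i) + \eps_i , \quad 1 \le i \le n ,
\]
where $f_o$ is an unknown member of a linear space $\mathcal{F}$ containing the constant functions. Thus $\Y - \beps$ lies in the known space
\[
	V \ := \ \bigl\{ (f(X_i))_{i=1}^n : f \in \mathcal{F} \bigr\} \ \subset \ \R^n ,
	\qquad p := \dim V .
\]
One would like to publish the ranks $R_i$ of the true performances $\eps_i$. The usual substitutes are the ranks of the least squares residuals $\hat{\beps} = (\bs{I} - \bs{H}) \Y$, where $\bs{H}$ is the orthogonal projection onto $V$.

D\"umbgen (2016) computed the resulting ranking errors for independent Gaussian $\eps_i$ and stressed the role of the leverages $H_{ii}$: units with unusual covariables tend to get residuals which are too close to zero. This is a matter of fairness as well as of accuracy. If the $\eps_i$ are exchangeable and have no ties, all $n!$ true league tables are equally likely. Any relation between the covariables and the distribution of the published table is then an artefact of the adjustment. A lottery has no such artefacts, but it says nothing about the $\eps_i$. So it is natural to ask:
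\begin{quote}
Is there a regression adjustment whose league table is exactly uniformly distributed for all exchangeable errors and yet is close to the true table?
\end{quote}

Section~\ref{sec:Fairness} makes the question precise and explains why the familiar devices for exact inference do not settle it.

Section~\ref{sec:Main} gives an affirmative answer for arbitrary designs. We construct a ranking under which no table has probability much larger than $1/n!$, and we show how any such ranking can be made exactly fair.

Section~\ref{sec:Single} treats the weaker requirement that each single rank be uniformly distributed. All proofs are collected in Section~\ref{sec:Proofs}.

%=====================================
\section{Fairness and its obstacles}
\label{sec:Fairness}
%=====================================

Let $\Sym_n$ be the set of rankings, i.e.\ permutations $r = (r_i)_{i=1}^n$ of $1,\ldots,n$. A \textsl{rule} assigns to $y \in \R^n$, in a measurable way, a probability distribution $\phi(y,\cdot)$ on $\Sym_n$. The published table $\tilde{\bs{R}}$ is drawn from $\phi(\Y,\cdot)$. The rule is \textsl{invariant} if $\phi(y+v,\cdot) = \phi(y,\cdot)$ for all $v \in V$, so that $\phi(\Y,\cdot) = \phi(\beps,\cdot)$. It is \textsl{$\delta$-fair} if
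\[
	\Ex \phi(\beps,r) \ \le \ \frac{1+\delta}{n!}
	\quad\text{for all} \ r \in \Sym_n \ \text{and all exchangeable} \ \beps .
\]
A $0$-fair rule is called \textsl{fair}. In that case equality holds for every $r$.

We measure accuracy by the fraction of wrongly ordered pairs,
\[
	L(y,r) \ := \ \binom{n}{2}^{-1} \# \{ (i,j) : y_i < y_j, \ r_i > r_j \} .
\]
For an invariant rule, $\Risk(\phi)$ denotes the supremum of $\Ex L(\beps,\tilde{\bs{R}})$ over all exchangeable $\beps$. If $\beps$ has no ties, then $\sum_i |\tilde{R}_i - R_i|$ lies between the number of wrongly ordered pairs and twice that number (Diaconis and Graham, 1977). In particular,
\[
	\frac{1}{n} \sum_{i=1}^n \Ex \Bigl( \frac{\tilde{R}_i - R_i}{n} \Bigr)^2
	\ \le \ \Risk(\phi) .
\]

\paragraph{Least squares residuals.}
Suppose that $\beps$ has a density and $1 < p < n$. Then $\hat{\beps}$ is almost surely a nonzero vector perpendicular to $V$. A unit with leverage one has residual zero and never comes first or last. In simple linear regression with distinct $X_i$, the table which orders the units by $X_i$ never occurs, however small the leverages are.

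\paragraph{Two easy cases.}
If $\beps \sim \mathcal{N}(\bs{0},\sigma^2 \bs{I})$ with known $\sigma$, one may rank $\hat{\beps} + \bs{H}\beps'$, where $\beps'$ is a simulated copy of $\beps$. The table is then uniform, but the argument applies to this error distribution only. If the model consists of one categorical factor, one may rank the responses within each category and interleave the categories at random. This rule is fair, but it needs many units with identical covariables.

\paragraph{Exact tests in linear models.}
The closest earlier results concern tests with exchangeable errors. Lei and Bickel (2021) construct up to about $n/p$ linear statistics whose joint null distribution is invariant under cyclic shifts, so that the rank of one of them is uniform. Wen, Wang and Wang (2025) and Guan (2024) adjust for the design together with a permuted copy of it. They obtain tests of level at most $\alpha$ and $2\alpha$, respectively; see also Li, Zhou and Zhang (2026). D'Haultf{\oe}uille and Tuvaandorj (2024) permute within strata of identical covariables.

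These methods control the distribution of one p-value, whereas we prescribe the joint distribution of $n$ ranks. One could try to enlarge $V$ until it is invariant under the relevant group of permutations. But for $p \ge 2$ the only linear space which contains $V$ and is invariant under all permutations is $\R^n$, so all residuals would vanish. We are not aware of an earlier construction of a fair and consistent ranking, even for simple linear regression with a general design.

\paragraph{A lower bound.}
For independent Gaussian errors with equal variances, the conditional distribution of $\eps_i - \eps_j$, given $\hat{\beps}$, is Gaussian with mean $\hat{\eps}_i - \hat{\eps}_j$. Hence no invariant rule orders this pair more reliably than the residuals do. By the arcsine formula (D\"umbgen, 2016, Lemma~2), the residuals fail with probability $\pi^{-1} \arcsin \sqrt{d_{ij}}$, where $d_{ij} := (H_{ii} + H_{jj})/2 - H_{ij}$. Since $\sum_{i<j} d_{ij} = n(p-1)/2$, every invariant rule satisfies
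\begin{equation}
\label{eq:lower}
	\Risk(\phi) \ \ge \ \frac{p-1}{\pi (n-1)} .
\end{equation}
For one factor with $p \ge 2$ categories of equal size, $d_{ij} = p/n$ for at least half of the pairs, whence $\Risk(\phi) \ge \sqrt{p/n}/(2\pi)$.

%===============================================
\section{Fair rankings for arbitrary designs}
\label{sec:Main}
%===============================================

Throughout, $C$ denotes universal constants which may change from line to line. The main result is as follows.

\begin{Theorem}
\label{Theorem:main}
For every $n \ge 2$ and every $p$-dimensional space $V \subset \R^n$ containing the constant vectors, there exists an invariant and fair rule $\phi$ with
\[
	\Risk(\phi) \ \le \ C \gamma ,
	\qquad \gamma \ := \ p \, n^{-1/12} \log n .
\]
\end{Theorem}

Thus every statistic of $\tilde{\bs{R}}$ has exactly the distribution it would have if the errors were observed and ranked, with ties broken at random. For example, the number of members of any given group of units among the top ten is hypergeometric. Every classical rank test retains its exact null distribution, despite the unknown $f_o$. The ranking is consistent, uniformly over all designs and error distributions, as soon as $p = o(n^{1/12}/\log n)$.

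We need some notation. The symbol $\Pi$ stands for a uniformly distributed permutation matrix of the appropriate size, independent of everything else. Every exchangeable distribution is a mixture of distributions of vectors $\Pi z$ with fixed $z$. Our substitute for a density of the errors is the function
\[
	G_z(a) \ := \ n^{-2} \# \{ (i,j) : |z_i - z_j| < a \} , \quad a \in [0,\infty] .
\]
For a set $J$ of units we write $y_J := (y_j)_{j \in J}$, $V_J := \{v_J : v \in V\}$ and
\[
	\|y\|_J \ := \ \max_{j \in J} y_j - \min_{j \in J} y_j .
\]
A ranking of $J$, $\#J = m$, is extended to all units by \textsl{random insertion}: one picks uniformly one of the $n!/m!$ rankings which order $J$ in the same way. This preserves $\delta$-fairness and increases the loss by at most $2(n-m)/n$.

\paragraph{A pilot estimator.}
We set aside a few units to estimate the regression function for the others. The estimator maximises a variant of regression depth (Rousseeuw and Hubert, 1999), applied to differences within pairs. It comes with an observable error bound $\rho_\kappa$.

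\begin{Lemma}
\label{Lemma:pilot}
Let $n \ge 4$, let $h$ be a positive integer, and let $I$ be a set of more than $2ph$ units. There exist at most $ph$ disjoint pairs in $I$ and measurable maps $\hat{\mu} : \R^n \to V$ and $\rho_\kappa : \R^n \to [0,\infty]$, $\kappa \ge p \log n$, which depend on $y$ only through the differences within these pairs and have the following properties. Here $J$ is the set of unpaired units in $I$.

\noindent
\textbf{(a)} For all $y \in \R^n$ and $v \in V$,
\[
	\|\hat{\mu}(y+v) - \hat{\mu}(y) - v\|_J = 0 , \quad
	\hat{\mu}(-y) = - \hat{\mu}(y) , \quad
	\rho_\kappa(y+v) = \rho_\kappa(y) .
\]
\textbf{(b)} If $\beps = \Pi z$ with $z \in \R^n$, then with probability at least $1 - e^{-\kappa}$,
\[
	\|\hat{\mu}(\beps)\|_J \ \le \ \rho_\kappa(\beps)
	\quad\text{and}\quad
	G_z(\rho_\kappa(\beps)) \ \le \ C p \sqrt{p\kappa/h} .
\]
\end{Lemma}

\paragraph{From nearly fair to fair.}
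Suppose that $8ph \le n$. We apply Lemma~\ref{Lemma:pilot} first to all units and then to those left unpaired. This yields two estimators $\hat{\mu}_1, \hat{\mu}_2$ and a set $J$ of $m \ge n/2$ units used by neither of them. Let
\[
	\hat{\mu}_\pm(y) \ := \ \bigl( \hat{\mu}_1(y) \pm \hat{\mu}_2(y) \bigr)_J / 2 .
\]
The estimation error $\hat{\mu}_+(\beps)$ is unknown. But it has the same distribution as $\hat{\mu}_-(\beps)$, which can be computed from $\Y$ up to an additive constant. This is the symmetry behind the subsampling method of Hartigan (1969). Here it allows us to estimate the unfairness of a rule without bias and to subtract it.

\begin{Theorem}
\label{Theorem:exact}
Let $\psi$ be a $\delta$-fair rule for the units in $J$ which is invariant with respect to $V_J$. For $y \in \R^n$ and rankings $r$ of $J$ define
\begin{equation}
\label{eq:exact}
	\phi(y,r) \ := \ \frac{1}{m!} +
		\frac{\Ex \psi \bigl( y_J - \Pi \hat{\mu}_-(y), r \bigr)
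			- \Ex \psi \bigl( \Pi (y_J - \hat{\mu}_+(y)), r \bigr)}{1 + \delta} ,
\end{equation}
the expectations referring to $\Pi$. Followed by random insertion, this is an invariant and fair rule, and
\[
	\Risk(\phi) \ \le \ \Risk(\psi) + \delta
		+ C \bigl( ph/n + p^2 \sqrt{\log(n)/h} \bigr) .
\]
\end{Theorem}

The numbers \eqref{eq:exact} are nonnegative because $\delta$-fairness bounds the probability of every single table under every exchangeable distribution. Closeness to the uniform distribution in total variation would not suffice. So the main task is to prove the following result.

\begin{Theorem}
\label{Theorem:nearly}
In the setting of Theorem~\ref{Theorem:main} there exists an invariant, $C\gamma$-fair rule $\psi$ with $\Risk(\psi) \le C\gamma$.
\end{Theorem}

\paragraph{Grades.}
To construct $\psi$ we may assume that $\gamma$ is below a sufficiently small universal constant, since otherwise a lottery will do. In particular, $n$ is large. Put
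\[
	k := \lceil 1/\gamma \rceil , \quad
	h := \lceil \gamma n/p \rceil , \quad
	\Lambda := 12 \sqrt{n} \log(n) / \gamma .
\]
We apply Lemma~\ref{Lemma:pilot} once, to all units, and now let $J$ be the resulting set of $m \ge (1 - 4\gamma) n$ unpaired units.

Split the ranks $1,\ldots,m$ into consecutive blocks $I_1,\ldots,I_k$ whose sizes differ by at most one. A ranking $r$ of $J$ determines a \textsl{grading} $\omega$, where $\omega_j = c$ if $r_j \in I_c$. Let $\Omega$ be the set of all gradings and $Q_0$ the uniform distribution on $\Omega$. Let $\xi \in \R^J$ have independent components with the logistic density $g(x) = 1/(4\cosh^2(x/2))$. For $e \in \R^J$ and $t \in V_J$ we define
\[
	Q_{e,t} \ := \ \text{distribution of the grading of} \ \Pi e + t + \xi .
\]
Here $e$ represents the errors and $t$ the error of the pilot estimator. The next lemma says that, for small $t$, a statistic with relatively few values is almost sufficient for these distributions.

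\begin{Lemma}
\label{Lemma:sufficient}
There is a map $T$ on $\Omega$ with $N_T \le \exp(C\gamma^2 n)$ different values such that
\[
	Q_{e,t}(\omega) \ \le \ (1 + C\gamma) \, Q_{e,t}(\omega')
\]
whenever $T(\omega) = T(\omega')$, $e \in \R^J$, $t \in V_J$ and $\|t\|_J \le n^{-1/12}$.
\end{Lemma}

As in Berger and Boos (1994), we have to account for the event that the error bound of the pilot estimator fails. Its probability may be far larger than $1/n!$, so we also need a bound which holds for all $t$. The sum below is known from universal coding (Shtarkov, 1987).

\begin{Lemma}
\label{Lemma:envelope}
Let $\bar{Q}(\omega)$ be the supremum of $Q_{e,t}(\omega)$ over all $e \in \R^J$ and $t \in V_J$. Then $\sum_{\omega \in \Omega} \bar{Q}(\omega) \le e^\Lambda$.
\end{Lemma}

Finally, the information contained in $T$ can be erased by moving only a few units. This is a standard consequence of an inequality of Marton (1986).

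\begin{Lemma}
\label{Lemma:transport}
For any nonempty $A \subset \Sym_m$ there is a random pair $(r,r')$ such that $r$ is uniform on $A$, $r'$ is uniform on $\Sym_m$, and
\[
	\Ex \# \{ j : r_j \ne r_j' \} \ \le \ 3 \sqrt{(m/2) \log(m!/\#A)} .
\]
\end{Lemma}

\paragraph{The nearly fair rule.}
Intersect each level set of $T$ with $\{\omega : \bar{Q}(\omega) \le e^{2\Lambda} Q_0(\omega)\}$. Such an intersection is called a \textsl{cell} if its $Q_0$-probability is at least $e^{-\Lambda}/N_T$. For each cell we fix a coupling as in Lemma~\ref{Lemma:transport} for the set of rankings whose grading lies in that cell. None of this depends on the responses. Given $y$, the rule $\psi$ proceeds as follows.

\begin{enumerate}
\item Compute $s := \max \bigl( n^{1/4} \rho_{p \log n}(y), \, n^{1/12} \rho_{3\Lambda}(y) \bigr)$.
\item If $s < \infty$, simulate $\xi$ and let $\omega$ be the grading of $(y - \hat{\mu}(y))_J + s\xi$. If $s = 0$, ties are broken by $\xi$.
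\item If $s = \infty$ or if $\omega$ lies in no cell, draw a ranking $r'$ of $J$ by lot. Otherwise draw $r$ uniformly from the rankings with grading $\omega$. Then draw $r'$ from its conditional distribution, given $r$, under the coupling of the cell containing $\omega$.
\item Extend $r'$ by random insertion.
\end{enumerate}

\paragraph{Limitations.}
Theorem~\ref{Theorem:main} is an existence result. Its constant is very large, and we have no efficient algorithm for the couplings or for \eqref{eq:exact}. The risk is an average over pairs, and the units used by the pilot estimators are placed by lot. We do not claim that the exponent $1/12$ is optimal. Whether fair rules can attain the order $\sqrt{p/n}$ of the lower bound in Section~\ref{sec:Fairness} for all designs remains open.

%==================================================
\section{A simpler method for unit-by-unit fairness}
\label{sec:Single}
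%==================================================

One may be content with giving each unit the same chance of each rank. Then a small cyclic group, as in Lei and Bickel (2021), suffices.

Let $q := \lceil \sqrt{n/p} \, \rceil$, and divide the units into $\lfloor n/q \rfloor$ groups of size $q$ and fewer than $q$ groups of size one. Let $\bs{P}$ be the permutation matrix which shifts every group cyclically. Compute the least squares residuals $\check{\beps}$ for the enlarged model
\[
	V + \bs{P} V + \cdots + \bs{P}^{q-1} V .
\]
Now draw a ranking of all units by lot. Within each group, redistribute the ranks drawn by its members in the order of their residuals $\check{\eps}_i$, breaking ties at random. This rule is clearly invariant.

\begin{Theorem}
\label{Theorem:single}
For exchangeable errors, each resulting rank $\tilde{R}_i$ is uniformly distributed on $\{1,\ldots,n\}$. If the errors are independent and identically distributed with variance $\sigma^2$ and a density bounded by $B$, then
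\[
	\frac{1}{n} \sum_{i=1}^n \Ex \Bigl( \frac{\tilde{R}_i - R_i}{n} \Bigr)^2
	\ \le \ C (1 + B^2 \sigma^2) \sqrt{p/n} .
\]
\end{Theorem}

For Gaussian errors this rule is consistent whenever $p = o(n)$. By the argument for \eqref{eq:lower}, no invariant rule is consistent otherwise.

%============================
\section{Technical arguments}
\label{sec:Proofs}
%============================

We use two elementary facts repeatedly. First, $M$ affine functions on a space of dimension at most $p$ generate at most
\begin{equation}
\label{eq:patterns}
	\sum_{i=0}^p 2^i \binom{M}{i} \ \le \ (2M+1)^p
\end{equation}
sign vectors in $\{-1,0,1\}^M$. This is the usual bound on the number of faces of a hyperplane arrangement. Second,
\begin{equation}
\label{eq:doubling}
	G_z(Ma) \ \le \ 5M \, G_z(a)
	\quad\text{for} \ M \ge 1 \ \text{and} \ a \in [0,\infty] ;
\end{equation}
see Alon and Yuster (1995) for sharp inequalities of this type. Indeed, for $0 < a < \infty$ let $\pi_i$ be the fraction of components of $z$ in $[ia, (i+1)a)$, $i \in \mathbb{Z}$. Then $G_z(a) \ge \sum_i \pi_i^2$, while
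\[
	G_z(Ma) \ \le \sum_{|i-j| \le \lceil M \rceil} \pi_i \pi_j
	\ \le \ (2 \lceil M \rceil + 1) \sum_i \pi_i^2 .
\]
The cases $a = 0$ and $a = \infty$ are trivial. Note also that the fraction of the $\binom{n}{2}$ pairs with $|z_i - z_j| < a$ is at most $2 G_z(a)$.

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:pilot}]
\textsl{The pairs.} A pair $(i,j)$ defines the functional $v \mapsto v_i - v_j$ on $V$. We select pairs in $h$ rounds. In each round we consider all families of disjoint pairs of so far unused units in $I$ whose functionals are linearly independent. Among the families of maximal size we choose one with maximal Gram determinant. It has at most $p$ members.

The functional of any two units left over lies in the span of the chosen functionals, since otherwise the family could be enlarged. Its coefficients lie in $[-1,1]$, since otherwise an exchange would increase the determinant. Write $\partial y = (\partial_\ell y)_{\ell=1}^N$, $N \le ph$, for the differences of $y$ within all chosen pairs. It follows that for $v \in V$ with $\|v\|_J > 0$,
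\begin{equation}
\label{eq:spanner}
	|\partial_\ell v| \ \ge \ \|v\|_J / p
	\quad\text{for at least $h$ indices $\ell$} .
\end{equation}
In particular, $\partial v = 0$ implies $\|v\|_J = 0$.

\textsl{The estimator.} Let $\lambda := 16 \sqrt{ph\kappa}$ and
\begin{align*}
	S(y) \ &:= \ \max_{u \in V} \sum_{\ell=1}^N \sign(\partial_\ell u) \sign(\partial_\ell y) , \\
	K(y) \ &:= \ \{ v \in V : S(y - v) \le \lambda \} .
\end{align*}
We define $\rho_\kappa(y)$ as the diameter of $K(y)$ with respect to $\|\cdot\|_J$, or as zero if $K(y)$ is empty.

Choose a linear map $\mu_0 : \R^n \to V$, depending on $\partial y$ only, such that $\partial \mu_0(y)$ is the orthogonal projection of $\partial y$ onto $\partial V$. Let $\mu_1(y) \in V$ minimise $v \mapsto S(y - \mu_0(y) - v)$, chosen as a function of $\partial y - \partial \mu_0(y)$. Since $S$ is semi-algebraic with finitely many values, minimisers exist, $\mu_1$ can be chosen measurable, and $\rho_\kappa$ is measurable. Put
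\[
	\hat{\mu}(y) \ := \ \mu_0(y) + \bigl( \mu_1(y) - \mu_1(-y) \bigr)/2 .
\]
For $v \in V$ we have $\partial \mu_0(v) = \partial v$ and $\mu_1(y+v) = \mu_1(y)$, and (a) follows. As $S$ is even, $\hat{\mu}(y)$ is the midpoint of two minimisers of $v \mapsto S(y-v)$. If $S(\beps) \le \lambda$, then $K(\beps)$ contains both of them as well as $0$. Hence
\begin{equation}
\label{eq:covered}
	S(\beps) \le \lambda
	\quad\text{implies}\quad
	\|\hat{\mu}(\beps)\|_J \le \rho_\kappa(\beps) .
\end{equation}

\textsl{Part (b).} For $a \ge 0$ and $u \in V$ let
\[
	Z_{u,a} := \sum_{\ell=1}^N \sign(\partial_\ell u) \sign(c_\ell - \partial_\ell \beps) ,
	\qquad
	c_\ell := a \sign(\partial_\ell u) 1_{[|\partial_\ell u| \ge a]} .
\]
Then $S(\beps) = \max_u |Z_{u,0}|$. Moreover $S(\beps - u) \ge Z_{u,a}$, because $c_\ell$ lies between $0$ and $\partial_\ell u$. Each $\partial_\ell \beps$ is symmetrically distributed. So a summand with $c_\ell = 0$ has mean zero, and any other summand has mean at least $\Pr(|\eps_1 - \eps_2| < a) \ge G_z(a) - 1/n$.

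The variable $Z_{u,a}$ depends on $2N$ components of $\beps$, and exchanging two components of $\beps$ changes it by at most $4$. We reveal these $2N$ values of the permutation one by one and apply Azuma's inequality, as in Maurey (1979):
\[
	\Pr \bigl( |Z_{u,a} - \Ex Z_{u,a}| > \lambda \bigr)
	\ \le \ 2 \exp \bigl( - \lambda^2/(64 ph) \bigr) \ = \ 2 e^{-4\kappa} .
\]
For fixed $a$, the variable $Z_{u,a}$ depends on $u$ only through the signs of $\partial_\ell u$ and $\partial_\ell u \pm a$. By \eqref{eq:patterns} there are at most $(6N+1)^p \le (4n)^p$ such variables, and $4(4n)^p \le n^{3p} \le e^{3\kappa}$. Thus for any fixed $a > 0$, with probability at least $1 - e^{-\kappa}$, we have $S(\beps) \le \lambda$ and, by \eqref{eq:spanner},
\begin{equation}
\label{eq:far}
	S(\beps - u) \ \ge \ h \bigl( G_z(a) - 1/n \bigr) - \lambda
	\quad\text{for all} \ u \in V \ \text{with} \ \|u\|_J \ge pa .
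\end{equation}

Let $\beta := 2\lambda/h + 1/n \le 33 \sqrt{p\kappa/h}$. If $\beta \ge 1$, the second inequality in (b) is trivial, and the first follows from \eqref{eq:covered}. Otherwise let $a_0$ be the largest $a \ge 0$ with $G_z(a) \le \beta$. It exists because $G_z$ is left-continuous with $G_z(0) = 0$. For $a > a_0$ the right hand side of \eqref{eq:far} exceeds $\lambda$, so \eqref{eq:far} implies $\rho_\kappa(\beps) \le 2pa$. Letting $a \downarrow a_0$ yields
\[
	\Pr \bigl( S(\beps) \le \lambda \ \text{and} \ \rho_\kappa(\beps) \le 2p a_0 \bigr)
	\ \ge \ 1 - e^{-\kappa} .
\]
On this event $G_z(\rho_\kappa(\beps)) \le 10 p \beta$ by \eqref{eq:doubling}, and \eqref{eq:covered} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:exact}]
Denote the two expectations in \eqref{eq:exact} by $\phi_1(y,r)$ and $\phi_2(y,r)$. Both are probability distributions in $r$, so $\sum_r \phi(y,r) = 1$. For every fixed $y$ the vector $\Pi(y_J - \hat{\mu}_+(y))$ is exchangeable. Hence $\phi_2(y,r) \le (1+\delta)/m!$, and
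\begin{equation}
\label{eq:minorant}
	\phi(y,r) \ \ge \ \phi_1(y,r)/(1+\delta) \ \ge \ 0 .
\end{equation}
If $y$ is replaced by $y + v$ with $v \in V$, then $\hat{\mu}_-(y)$ and $y_J - \hat{\mu}_+(y)$ change by constant vectors only. As $\psi$ is invariant and $V_J$ contains the constant vectors, $\phi$ is invariant.

Now let $\beps$ be exchangeable. Swapping the two members of every pair used by $\hat{\mu}_2$ preserves the distribution of $\beps$. It changes the sign of $\hat{\mu}_2(\beps)$ and leaves $\hat{\mu}_1(\beps)$ and $\beps_J$ unchanged. Furthermore, $\beps_J$ is exchangeable given the errors outside $J$, and these determine $\hat{\mu}_+(\beps)$. The two observations show that
\[
	\beps^* \ := \ \beps_J - \Pi \hat{\mu}_-(\beps)
	\ \stackrel{d}{=} \ \beps_J - \Pi \hat{\mu}_+(\beps)
	\ \stackrel{d}{=} \ \Pi \bigl( \beps_J - \hat{\mu}_+(\beps) \bigr) .
\]
Therefore $\Ex \phi_1(\beps,r) = \Ex \phi_2(\beps,r)$, and $\phi$ is fair. The display shows also that $\beps^*$ is exchangeable.

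To bound the risk, let $\beps = \Pi' z$ with fixed $z$ and a uniformly distributed permutation matrix $\Pi'$. By \eqref{eq:minorant}, we may replace $\phi$ with $\phi_1$ at a cost of at most $\delta$. The rule $\phi_1$ applies $\psi$ to $\beps^*$. A pair which is wrongly ordered with respect to $\beps_J$ is wrongly ordered with respect to $\beps^*$, or else it satisfies $0 < |\eps_i - \eps_j| \le \|\hat{\mu}_-(\beps)\|_J$. Pairs of the first kind contribute at most $\Risk(\psi)$. By Lemma~\ref{Lemma:pilot}(b) with $\kappa = p \log n$ and \eqref{eq:doubling}, pairs of the second kind contribute at most
\[
	2 \Ex G_z \bigl( 2 \|\hat{\mu}_-(\beps)\|_J \bigr)
	\ \le \ 4/n + C p^2 \sqrt{\log(n)/h} .
\]
Random insertion adds at most $8ph/n$.
\end{proof}

The proof of Lemma~\ref{Lemma:sufficient} rests on a theorem of Barvinok (2016): \textsl{if all entries of a complex square matrix are within distance $0.195$ of one, then its permanent is nonzero.} The idea of exploiting this through a Taylor expansion of the logarithm of the permanent is also his.

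\begin{proof}[\bf Proof of Lemma~\ref{Lemma:sufficient}]
Let $J = \{1,\ldots,m\}$ and $\alpha := n^{-1/12}$. We may assume that $\alpha \le 1/40$.

\textsl{The statistic.} Take a matrix whose columns form a basis of the space $\{(t_j - t_1)_{j=1}^m : t \in V_J\}$, and choose rows which form a square submatrix of maximal absolute determinant. By Cramer's rule there are vectors $x_j \in [-1,1]^p$ such that every $t \in V_J$ can be written as
\[
	t_j - t_1 = x_j^\top b
	\quad\text{with} \ b \in \R^p, \ \|b\|_\infty \le \|t\|_J .
\]
Round the components of $x_j$ towards zero to multiples of $n^{-3}$, and call the result $\tilde{x}_j$. With multi-indices $\nu$ define
\[
	T(\omega) \ := \ \Bigl( \sum_{j \,:\, \omega_j = c} \tilde{x}_j^{\,\nu} \Bigr)_{
		1 \le c \le k, \ 1 \le |\nu| \le 12} .
\]
This vector has at most $12 k p^{12}$ components, each of them a multiple of $n^{-36}$ in $[-n,n]$. Hence $\log N_T \le C k p^{12} \log n \le C \gamma^{11} n$.

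\textsl{A permanent formula.} Let $\|t\|_J \le \alpha$. Adding a constant to $t$ does not change $Q_{e,t}$, so let $t_1 = 0$. Put $\tilde{t}_j := \tilde{x}_j^\top b$. Then $|\tilde{t}_j| \le 2\alpha$ and $\sum_j |\tilde{t}_j - t_j| \le 1/n$. Define $Q_{e,\tilde{t}}$ in the same way as $Q_{e,t}$. Since $\log g$ is Lipschitz continuous with constant one,
\begin{equation}
\label{eq:rounding}
	e^{-1/n} \ \le \ Q_{e,t}(\omega)/Q_{e,\tilde{t}}(\omega) \ \le \ e^{1/n} .
\end{equation}

Let $r$ be the rank vector of $\Pi e + \xi$, and define $\eta$ by $\eta_{r_j} = \xi_j$. The pairs $((\Pi e)_j + \xi_j, \xi_j)$ are exchangeable, so $r$ is uniform on $\Sym_m$ and independent of $\eta$. The likelihood ratio of $\tilde{t} + \xi$ with respect to $\xi$ equals $\prod_j g(\xi_j - \tilde{t}_j)/g(\xi_j)$. Averaging over all $r$ with grading $\omega$ gives
\[
	Q_{e,\tilde{t}}(\omega) \ = \ Q_0(\omega) \Ex F_\omega(1) ,
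\]
where
\[
	F_\omega(\zeta) \ := \ \prod_{c=1}^k \frac{1}{(\# I_c)!}
		\per \Bigl( \frac{g(\eta_i - \zeta \tilde{t}_j)}{g(\eta_i)}
			\Bigr)_{i \in I_c, \ j \,:\, \omega_j = c} .
\]

\textsl{Taylor expansion.} Fix $\eta$. The function $\log g$ extends holomorphically to the strip $|\mathrm{Im}\, x| < \pi$. Its derivative $-\tanh(x/2)$ has modulus at most one for $|\mathrm{Im}\, x| \le \pi/2$. For complex $\zeta$ with $|\zeta| \le 1/(20\alpha)$, each matrix entry above is therefore the exponential of a number of modulus at most $0.1$, and so it is within distance $0.11$ of one. By Barvinok's theorem, $F_\omega$ has no zeros in this disc. It thus has a holomorphic logarithm with $\log F_\omega(0) = 0$ and real part at most $0.1\,m$. By the Borel--Carath\'eodory inequality, the coefficient of $\zeta^d$ in $\log F_\omega$ has modulus at most $0.2\,m (20\alpha)^d$.

The coefficient of $\zeta^d$ in the $c$-th permanent is a symmetric polynomial of degree $d$ in the variables $\tilde{t}_j$ with $\omega_j = c$. The coefficients of this polynomial depend on $\eta$ and $c$ only. Hence it is a function of the first $d$ power sums of these variables. For $d \le 12$ these power sums are determined by $T(\omega)$ and $b$. Consequently, if $T(\omega) = T(\omega')$, the Taylor series of $\log F_\omega$ and $\log F_{\omega'}$ agree up to order $12$, and
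\[
	\bigl| \log F_\omega(1) - \log F_{\omega'}(1) \bigr|
	\ \le \ 0.4\,m \sum_{d \ge 13} (20\alpha)^d
	\ \le \ 20^{13} n^{-1/12} .
\]
This holds for every $\eta$. Taking expectations and using \eqref{eq:rounding} completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:envelope}]
Given $t \in V_J$, order the units by increasing $t_j$, breaking ties by the index, and denote this order by $\prec$. By \eqref{eq:patterns}, at most $n^{2p}$ different orders arise.

Let $W_j$, $j \in J$, be independent and uniform on $(0,1)$. The vector $\Pi e + \xi$ has the same distribution as $\Pi(e + \xi)$. We may generate the latter by arranging the components of $e + \xi$ in the order of the $W_j$. After adding $t$, we obtain a grading with the following property:
\begin{equation}
\label{eq:monotone}
	i \prec j \ \text{and} \ W_i < W_j
	\quad\text{imply}\quad \omega_i \le \omega_j .
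\end{equation}
Hence $Q_{e,t}(\omega)$ is at most the probability that $\omega$ satisfies \eqref{eq:monotone}, and this depends on $(e,t)$ only through $\prec$. It remains to bound, for a fixed order, the expected number of gradings satisfying \eqref{eq:monotone}.

Let $M := \lceil \sqrt{n} \, \rceil$ and $B_j := \lceil M W_j \rceil$. For such a grading and $1 \le c < k$ define
\[
	a_c(j) \ := \ \min \bigl( \{ B_i : i \preceq j, \ \omega_i > c \} \cup \{M+1\} \bigr) .
\]
This is nonincreasing in $j$ with respect to $\prec$. If $B_j < a_c(j)$, then $\omega_j \le c$ by definition. If $B_j > a_c(j)$, then $\omega_j > c$ by \eqref{eq:monotone}. So the array $(a_c(j))_{c,j}$ leaves at most $1 + \#\{c : a_c(j) = B_j\}$ possibilities for $\omega_j$.

There are at most $(m+1)^{kM}$ arrays of $k-1$ nonincreasing functions from $J$ to $\{1,\ldots,M+1\}$. For each fixed array, independence of the $B_j$ gives
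\[
	\Ex \prod_{j \in J} \bigl( 1 + \#\{c : a_c(j) = B_j\} \bigr) \ \le \ (1 + k/M)^m .
\]
Altogether,
\begin{align*}
	\log \sum_{\omega} \bar{Q}(\omega) \
	&\le \ 2p \log n + kM \log(m+1) + km/M \\
	&\le \ (2p + 5k\sqrt{n}) \log n \ \le \ \Lambda ,
\end{align*}
because $k \le 2/\gamma$ and $p \le \sqrt{n}$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{Lemma:transport}]
Marton's inequality states that a product distribution $P$ on a product of $m$ finite sets can be coupled with any distribution $Q$ such that the expected number of differing coordinates is at most $\sqrt{(m/2) D(Q \| P)}$. Here $D$ denotes the Kullback--Leibler divergence.

Every permutation is a product of transpositions $(1\ a_1)(2\ a_2) \cdots (m\ a_m)$ with unique $a_j \in \{1,\ldots,j\}$, where $(j\ j)$ is the identity. Under the uniform distribution $P$ on $\Sym_m$ the $a_j$ are independent. Changing one of them changes at most three values of the permutation. The uniform distribution $Q$ on $A$ has $D(Q\|P) = \log(m!/\#A)$, and the assertion follows.
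\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:nearly}]
Invariance of $\psi$ follows from Lemma~\ref{Lemma:pilot}(a). For the other assertions it suffices to consider a random permutation $\beps$ of a fixed vector $z$.

\textsl{The noise level.} Let $E_0$ and $E_1$ be the events in Lemma~\ref{Lemma:pilot}(b) for $\kappa = p \log n$ and $\kappa = 3\Lambda$, respectively. Their complements have probability at most $1/n$ and $e^{-3\Lambda}$. Since $h \ge \gamma n/p$, the bound on $G_z(\rho_\kappa(\beps))$ is at most $C p^2 \sqrt{\kappa/(\gamma n)}$. Thus \eqref{eq:doubling} shows that on $E_0 \cap E_1$,
\begin{equation}
\label{eq:noise}
	G_z(s) \ \le \ C p^2 \bigl( n^{-5/24} + n^{-1/6} \sqrt{\log n} / \gamma \bigr)
	\ \le \ C\gamma .
\end{equation}
As $\gamma$ is small and $G_z(\infty) = 1$, this implies that $s < \infty$.

Now we condition on the errors outside $J$. They determine $\hat{\mu} = \hat{\mu}(\beps)$, $s$, $E_0$ and $E_1$, while $\beps_J$ is a random permutation of a fixed vector $e$. For $s < \infty$ let $Q$ be the conditional distribution of the grading $\omega$. If $s > 0$, then $Q = Q_{e/s,t}$ with $t := - \hat{\mu}_J/s$, and
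\[
	\|t\|_J \le n^{-1/4} \ \text{on} \ E_0 , \qquad
	\|t\|_J \le n^{-1/12} \ \text{on} \ E_1 .
\]
If $s = 0$, then $Q$ is the limit of $Q_{e/s', -\hat{\mu}_J/s'}$ as $s' \downarrow 0$. In that case $\hat{\mu}_J$ is constant on $E_0 \cup E_1$, so that $Q = Q_0 = Q_{e,0}$ there, and we put $t := 0$. In all cases $Q \le \bar{Q}$.

\textsl{The lottery is rare.} Let $\Omega_*$ be the set of gradings which lie in no cell. By Lemma~\ref{Lemma:envelope}, the gradings with $\bar{Q}(\omega) > e^{2\Lambda} Q_0(\omega)$ have $Q_0$-probability at most $e^{-\Lambda}$. The discarded intersections also have total $Q_0$-probability at most $e^{-\Lambda}$. Hence $Q_0(\Omega_*) \le 2e^{-\Lambda}$.

For $|a| \le 1$ the ratio $g(\xi_j - a)/g(\xi_j)$ has mean one and lies in $[e^{-|a|}, e^{|a|}]$. Its second moment is therefore at most $1 + (e^{|a|} - 1)^2 \le \exp(4a^2)$. After subtracting a constant from $t$, the Cauchy--Schwarz inequality shows that on $E_0$,
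\[
	Q(\Omega_*) \ \le \ Q_0(\Omega_*)^{1/2} \exp \bigl( 2m \|t\|_J^2 \bigr)
	\ \le \ \sqrt{2} \exp \bigl( 2\sqrt{n} - \Lambda/2 \bigr) \ \le \ 1/n .
\]
So the lottery in step 3 is used with unconditional probability at most $3/n$.

\textsl{Near fairness.} Note that $\Lambda \le 12 \gamma^2 n$. Hence every cell $A$ satisfies
\[
	\log(1/Q_0(A)) \ \le \ \Lambda + \log N_T \ \le \ C \gamma^2 n .
\]
If $\omega$ were uniform on $A$, then by Lemma~\ref{Lemma:transport} the ranking $r'$ would be uniform on $\Sym_m$, and the expected number of moved units would be at most $C\gamma n$. Consequently, if $Q(\omega) \le w_A/\#A$ for all $\omega \in A$, then for every $r^* \in \Sym_m$ we have the conditional bounds
\begin{align}
\label{eq:cell.1}
	\Pr(\omega \in A, \, r' = r^*) \ &\le \ w_A/m! , \\
\label{eq:cell.2}
	\Ex \bigl( 1_{[\omega \in A]} \, \#\{j : r_j \ne r_j'\} \bigr) \ &\le \ w_A \, C \gamma n .
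\end{align}
On $E_1$ we may take $w_A = (1 + C\gamma) Q(A)$, by Lemma~\ref{Lemma:sufficient}. Since $Q \le \bar{Q}$, we may always take $w_A = e^{2\Lambda} Q_0(A)$. Summing \eqref{eq:cell.1} over all cells, removing the conditioning and adding the lottery, we obtain
\[
	m! \, \Pr(r' = r^*)
	\ \le \ (1 + C\gamma) + e^{2\Lambda} e^{-3\Lambda} + 3/n .
\]
Thus $\psi$ is $C\gamma$-fair.

\textsl{Accuracy.} The complement of $E_0 \cap E_1$ and the lottery contribute at most $C/n$ to the risk. Outside these events, a wrongly ordered pair is of one of four types.
\begin{itemize}
\item It contains a unit outside $J$. The fraction of such pairs is at most $8\gamma$.
\item Both units have the same grade. The fraction is at most $C/k \le C\gamma$.
\item It contains a unit with $r_j \ne r_j'$. By \eqref{eq:cell.2}, the expected fraction is at most $C\gamma$.
\item It satisfies $\eps_i < \eps_j$ and $\omega_i > \omega_j$.
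\end{itemize}
In the last case, $\|\hat{\mu}\|_J \le s$ implies that $0 < \eps_j - \eps_i \le s(1 + |\xi_i - \xi_j|)$. In particular $s > 0$. Given $\beps$, the expected fraction of such pairs is at most
\[
	2 \Ex G_z \bigl( s (2 + |\xi_1 - \xi_2|) \bigr)
	\ \le \ 10 \, G_z(s) \Ex \bigl( 2 + |\xi_1 - \xi_2| \bigr)
	\ \le \ C\gamma ,
\]
by \eqref{eq:doubling} and \eqref{eq:noise}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:main}]
If $\gamma$ exceeds a small universal constant, we use a lottery. Otherwise $h := \lceil \gamma n/p \rceil$ satisfies $8ph \le n$. Let $J$ be the set in Theorem~\ref{Theorem:exact}. It has at least $n/2$ elements, and $\dim V_J \le p$. So Theorem~\ref{Theorem:nearly}, applied to $V_J$, provides an invariant, $C\gamma$-fair rule for $J$ with risk at most $C\gamma$. Theorem~\ref{Theorem:exact} turns it into an invariant and fair rule for all units. The additional terms in the risk satisfy $ph/n \le 2\gamma$ and $p^2 \sqrt{\log(n)/h} \le p^2 n^{-11/24} \le \gamma^2$.
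\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{Theorem:single}]
The enlarged model is invariant under $\bs{P}$, so its orthogonal projection commutes with $\bs{P}$. Hence $\bs{P}\check{\beps}$ and $\check{\beps}$ have the same distribution, and the position of a unit within its group is uniform. The set of ranks drawn by the group is a uniformly distributed subset of $\{1,\ldots,n\}$ of the given size, independent of this position. Thus $\tilde{R}_i$ is uniform.

For the second assertion we may assume that $\Ex \eps_i = 0$. Let $F$ be the distribution function of the errors, $U_i := F(\eps_i)$ and $\check{U}_i := F(\check{\eps}_i)$. The enlarged model has dimension at most $qp$, so with the Euclidean norm,
\[
	\Ex \|U - \check{U}\|^2 \ \le \ B^2 \sigma^2 qp .
\]
Realise the lottery as the rank vector of an independent uniform sample. Rearrange this sample and its ranks within each group in the order of the $\eps_i$, and call the results $U^*$ and $\bs{R}^*$. By the rearrangement inequality, $\tilde{\bs{R}}/(n+1)$ is at least as close to $\check{U}$ as $\bs{R}^*/(n+1)$ is. Hence
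\[
	\frac{\|\tilde{\bs{R}} - \bs{R}\|}{n+1}
	\ \le \ \Bigl\| \frac{\bs{R}^*}{n+1} - U^* \Bigr\| + \|U^* - U\|
		+ 2 \|U - \check{U}\| + \Bigl\| U - \frac{\bs{R}}{n+1} \Bigr\| .
\]
The variances of the order statistics of a uniform sample of any size add up to at most $1/6$. So the first and last terms have second moment at most $1/6$, and each group contributes at most $1/3$ to $\Ex \|U^* - U\|^2$. There are at most $n/q + q$ groups. Consequently,
\[
	\Ex \|\tilde{\bs{R}} - \bs{R}\|^2
	\ \le \ C n^2 \bigl( n/q + q + B^2 \sigma^2 qp \bigr)
	\ \le \ C (1 + B^2\sigma^2) \, n^2 \sqrt{np} . \qedhere
\]
\end{proof}

\subsection*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Alon, N. and Yuster, R. (1995). The 123 theorem and its extensions. \textsl{J. Combin. Theory Ser. A} \textbf{72}, 322--331.
\item Barvinok, A. (2016). Computing the permanent of (some) complex matrices. \textsl{Found. Comput. Math.} \textbf{16}, 329--342.
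\item Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. \textsl{J. Amer. Statist. Assoc.} \textbf{89}, 1012--1016.
\item D'Haultf{\oe}uille, X. and Tuvaandorj, P. (2024). A robust permutation test for subvector inference in linear regressions. \textsl{Quantitative Economics} \textbf{15}.
\item Diaconis, P. and Graham, R.L. (1977). Spearman's footrule as a measure of disarray. \textsl{J. Roy. Statist. Soc. Ser. B} \textbf{39}, 262--268.
\item D\"umbgen, L. (2016). (Ab)Using regression for data adjustment. Technical Report 78, IMSV, University of Bern. arXiv:1202.1964 (first version 2012).
\item Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. \textsl{Ann. Statist.} \textbf{52}. arXiv:2309.05482.
\item Hartigan, J.A. (1969). Using subsample values as typical values. \textsl{J. Amer. Statist. Assoc.} \textbf{64}, 1303--1317.
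\item Lei, L. and Bickel, P.J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. \textsl{Biometrika} \textbf{108}, 397--412.
\item Li, Z., Zhou, H. and Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.
\item Marton, K. (1986). A simple proof of the blowing-up lemma. \textsl{IEEE Trans. Inform. Theory} \textbf{32}, 445--446.
\item Maurey, B. (1979). Construction de suites sym\'etriques. \textsl{C. R. Acad. Sci. Paris S\'er. A} \textbf{288}, 679--681.
\item Rousseeuw, P.J. and Hubert, M. (1999). Regression depth. \textsl{J. Amer. Statist. Assoc.} \textbf{94}, 388--402.
\item Shtarkov, Yu.M. (1987). Universal sequential coding of single messages. \textsl{Problems Inform. Transmission} \textbf{23}, 175--186.
\item Wen, K., Wang, T. and Wang, Y. (2025). Residual permutation test for regression coefficient testing. \textsl{Ann. Statist.} \textbf{53}. arXiv:2211.16182.
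\end{list}

\end{document}
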